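# The Approximation Threshold of Delay Introduction in Multi-Agent Path Finding under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

When a collision-free plan for $n$ agents suffers $d$ unexpected delays, it can be repaired by halting all other agents, at a cost of at most $d(n-1)$ additional delays. Kottinger et al. showed that minimizing the number of additional delays in a colliding plan is APX-hard. We show that, under the Exponential Time Hypothesis (ETH), the best polynomial-time approximation ratio for repairing a delayed plan has order $dn$. Ratio $\varepsilon dn$ is attainable for every fixed $\varepsilon>0$, whereas ratio $o(dn)$ is not. Approximation within $dn^{1-\varepsilon}$ is NP-hard. These lower bounds hold for every efficiently computable, polynomially bounded $d=d(n)$. For a single unexpected delay, they hold even on obstacle-free grids where every agent originally follows a shortest path without waiting. In that setting the problem is also W[1]-hard in the number of additional delays.

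## 1 Introduction

In Multi-Agent Path Finding (MAPF), agents must travel through a graph to their goals without colliding (Stern et al. 2019). A plan depends on exact timing, so one late agent can invalidate it. Kottinger et al. (2024) proposed to repair such a plan by keeping all routes and telling some agents to wait. They called the task of minimizing the added waiting *Avoiding Collisions by Introducing Delays* (ACID). Their main theorem states that ACID is NP-complete and APX-hard.

They also observed that a non-colliding plan disturbed by $d$ delays always has a repair of cost at most $d(n-1)$: whenever an agent stalls, everyone else halts too. This gives approximation ratio $d(n-1)$, which is far from the known lower bounds. We close the gap by showing that, under standard assumptions, this ratio can be improved only by constant factors. Two phenomena are responsible.

**Example 1 (Choosing where to yield).** Red drives just ahead of Green and must let Green pass. It can pull into any of many bays, but waiting in a bay holds up a third agent that crosses it. A constant number of delays thus selects one agent out of arbitrarily many.

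**Example 2 (Order as memory).** Red and Green travel along a one-way corridor. Waiting can change the distance between them but not their order. The order thus stores a bit that no amount of waiting can change until their paths separate.

Our contributions build on these examples.

- We show that, for every $d$, it is W[1]-hard in $k$ to distinguish instances that can be repaired with $45k$ delays from instances whose optimum is exactly $d(n-1)$ (Theorem 2).
- For $d=1$, we obtain a gap of $6k$ versus $n/4$ on obstacle-free grids, starting from a plan of shortest paths (Theorem 3).
- For efficiently computable, polynomially bounded $d$, we deduce that ratio $dn^{1-\varepsilon}$ is NP-hard. Under ETH, ratio $\varepsilon dn$ takes time $N^{\Theta(1/\varepsilon)}$ on inputs of size $N$ (Lemma 1 and Theorem 1).

**Related Work:** The closest result is that of Kottinger et al. (2024). Their reduction from Minimum Sum Coloring preserves cost. Combined with the hardness of that problem (Bar-Noy et al. 1998; Zuckerman 2007), it already gives $n^{1-\varepsilon}$-hardness for arbitrary colliding plans, and we regard this consequence as known. Staggering the agents presents those plans as delayed non-colliding plans with $d=\Theta(n^2)$. In that regime our NP-hardness bound is $n^{3-\varepsilon}$. Their reduction does not address a single unexpected delay, grids, or a small budget.

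Fioravantes et al. (2025) prove that, after one malfunction, it is NP-hard to decide whether delays can preserve the makespan, even on planar graphs of maximum degree 10. Abrahamsen et al. (2023) prove that deciding whether agents can complete given paths at all is NP-hard. Our instances are always feasible and come with an explicit repair. Inapproximability results for scheduling packets along fixed paths, in other models, are due to Di Ianni (1998) and Busch et al. (2006). Feng et al. (2024) give an exact search algorithm for rescheduling after a delay.

We borrow two devices from Kottinger et al. One is to repeat a block so often that some copy contains no delay. The other, from their second example, is a long train that is expensive to interrupt. Streams of blocking agents, and choices encoded by which agents are late, also appear in the reduction of Fioravantes et al. Our constructions add a selection gadget of constant cost and a memory that withstands a large budget. Together these give the tight gap.

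## 2 Problem Statement

We use the model of Kottinger et al. There are $n\ge2$ agents in a directed graph with a self-loop at every vertex. A *plan* lists a path $\pi_a(0),\dots,\pi_a(T_a)$ for each agent $a$. Paths may repeat vertices, and an agent remains at its goal once its path ends. Two agents *collide* if they occupy one vertex at the same time, or traverse an edge in opposite directions in the same step.

A *delay* repeats one entry of one path. A *repair* of a plan $P$ is a non-colliding plan obtained from $P$ by inserting delays. Its *cost* is the number of inserted delays, and $\mathrm{OPT}$ is the least cost of a repair. ACID asks whether $\mathrm{OPT}\le D$ for a given budget $D$. We study the following special case, so our lower bounds also apply to ACID in general.

**Problem 1 (ACID after $d$ delays).** Given a graph, a non-colliding plan $P_0$, and a plan $P$ obtained from $P_0$ by $d\ge1$ *unexpected* delays, find a repair of $P$ of minimum cost.

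Paths are listed explicitly, and $N$ denotes the input size. Approximation ratios are required to hold only for sufficiently large $n$.

We call times in $P$ *nominal*. In a repair, the *offset* $\delta_a(t)$ is the number of inserted delays that $a$ has executed by time $t$. Thus $a$ is at $\pi_a(t-\delta_a(t))$ at time $t$.

Our reductions start from Multicolored Clique. The input is a graph $H$ on $\{1,\dots,m\}$, partitioned into nonempty classes $V_1,\dots,V_k$. The question is whether some clique has one vertex in each class. This problem is NP-hard, and W[1]-hard with parameter $k$ (Pietrzak 2003; Fellows et al. 2009). We also use the following consequence of ETH: for some $\eta>0$, 3-Coloring on $\nu$ vertices cannot be solved in time $O(2^{\eta\nu})$ (Impagliazzo, Paturi, and Zane 2001).

## 3 Approximability of ACID

We begin with the upper bound, which combines exhaustive search with the halting repair of Kottinger et al.

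**Lemma 1.** *Every instance of Problem 1 has $\mathrm{OPT}\le d(n-1)$. For $0<\varepsilon\le1$, ratio $\max\{1,\varepsilon dn\}$ is attainable in time $N^{O(1/\varepsilon)}$.*

*Proof.* Each unexpected delay repeats entry $t$ of a path of $P_0$, for some $t$. Repeat entry $t$ also in every other path of $P_0$ that has one. The resulting plan passes through the configurations of $P_0$ in order, with repetitions. It is therefore a repair of $P$, of cost at most $d(n-1)$.

Now try all ways to insert at most $\lfloor1/\varepsilon\rfloor$ delays, and return the cheapest repair found. If there is none, then $\mathrm{OPT}>1/\varepsilon$, and the halting repair costs less than $\varepsilon dn\cdot\mathrm{OPT}$. ∎

Our main theorem matches both the ratio and the running time.

**Theorem 1.** *Let $d(n)\ge1$ be an integer function that can be computed, in unary, in time polynomial in $n$. Restrict Problem 1 to instances with $d=d(n)$ unexpected delays, all incurred by one agent at its source.*

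1. *For every fixed $0<\varepsilon<1$, approximation within $dn^{1-\varepsilon}$ is NP-hard.*
2. *Unless $\mathrm{FPT}=\mathrm{W[1]}$, no polynomial-time algorithm has ratio $dn/h(n)$, for any computable, nondecreasing, unbounded integer function $h\ge1$.*
3. *Under ETH, there is $\gamma>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no algorithm with running time $O(N^{\gamma/\varepsilon})$ has ratio $\varepsilon dn$. In particular, no polynomial-time algorithm has ratio $o(dn)$.*

*For $d=1$, all three statements hold even if the graph is an obstacle-free rectangular grid and $P_0$ consists of shortest paths without waiting.*

The theorem follows from two gap reductions, the first of which applies to every $d$. All proofs are given in full in the Technical Appendix.

**Theorem 2.** *Given a Multicolored Clique instance and integers $d\ge1$ and $n\ge32m$, one can construct, in time polynomial in $n$ and $d$, an instance of Problem 1 with $n$ agents and $d$ unexpected delays, all incurred by one agent at its source, such that:*

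- *if $H$ has a multicolored clique, then $\mathrm{OPT}\le45k$;*
- *otherwise, $\mathrm{OPT}=d(n-1)$.*

*Proof sketch.* We divide time into stages and encode variables by offsets relative to a clock agent. Timed visits to shared vertices test constraints on these variables. Each stage repeats its tests $d(n-1)$ times, so a repair cheaper than halting must pass one repetition with constant offsets. Between stages, bits are stored as in Example 2 and can change only at designated passing places.

For each class $V_i$, the unexpected delay forces a counter to go from 0 to 2. The passing places let the counter change by at most one per stage, so it equals 1 in some stage. That stage selects a vertex of $V_i$, and further tests require the selected vertices to be adjacent. Unselected vertices cost nothing, so a clique yields a repair of cost $O(k)$. ∎

**Remark 1 (The role of the assumptions).** By Lemma 1, ratio $dn/h(n)$ is attainable in time $N^{O(h(n))}$. Hence the NP-hardness in part 1 cannot be extended to a ratio $dn^{1-o(1)}$ unless ETH fails.

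## 4 ACID on Grids

The plan in Theorem 2 contains long waits and detours. For a single unexpected delay, a linear gap persists even when the original plan is optimal for every agent individually.

**Theorem 3.** *Given a Multicolored Clique instance and $n\ge32m$, one can construct, in time polynomial in $n$, an instance of Problem 1 with $n$ agents on an obstacle-free rectangular grid. The plan $P_0$ consists of shortest paths without waiting, one agent is delayed once at its source, and:*

- *if $H$ has a multicolored clique, then $\mathrm{OPT}\le6k$;*
- *otherwise, $\mathrm{OPT}\ge n/4$.*

*Proof sketch.* One family of routes heads north-east and another heads north-west. Moving a crossing sideways makes one route reach it earlier and the other later, while both remain shortest paths. This lets us set the timing of each crossing independently. Three long trains limit how late the agents crossing them can be.

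For each class, a selector must yield to a guard as in Example 1, and so delays one vertex agent. That agent in turn delays a proxy. The delayed proxy collides with any later-numbered delayed vertex agent that represents a non-neighbor. ∎

**Corollary 1.** *ACID is W[1]-hard with parameter $D$, even on the instances of Theorem 3. On these instances it is also W[1]-hard to distinguish $\mathrm{OPT}\le D$ from $\mathrm{OPT}>f(D)$, for every computable $f$ with $f(D)\ge D$.*

*Proof.* Take $D=6k$ and $n=\max\{32m,\,4f(D)+1\}$. ∎

**Remark 2 (Variants).** Neither reduction uses a goal to block another agent, so the results also hold if agents disappear at their goals. Repairs depend only on the paths, so the graph may also be taken to be undirected.

## 5 Conclusion

Under ETH, the best polynomial-time ratio for repairing a plan of $n$ agents after $d$ delays has order $dn$, for every efficiently computable, polynomially bounded $d$. For one delay, this holds even for shortest paths on an empty grid. A better worst-case guarantee must therefore use further structure of the plan. We leave open whether the factor $d$ is also necessary for shortest paths on grids when $d$ grows with $n$.

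## 6 Technical Appendix

We first derive Theorem 1 from Theorems 2 and 3, and then give the two reductions.

### 6.1 Proof of Theorem 1

Apply Theorem 2 with $d=d(n)$, or Theorem 3 for the statement about grids. For any $n\ge32m$, we obtain an instance with $\mathrm{OPT}\le45k$ if there is a multicolored clique, and $\mathrm{OPT}\ge dn/4$ otherwise. The construction time and the instance size are $O(n^c)$, where $c\ge3$ depends only on the function $d$. Any algorithm with ratio at most $dn/(181k)$ distinguishes the two cases, since $45/181<1/4$. Below, we also take $n$ large enough for the assumed ratio to apply.

For part 1, choose $n=\max\{32m,(181k)^{\lceil1/\varepsilon\rceil}\}$. The reduction is polynomial, and $n^\varepsilon\ge181k$.

For part 2, choose the least $n\ge32m$ with $h(n)\ge181k$. Then $n\le32m+f(k)$ for a computable $f$. The assumed algorithm would therefore put Multicolored Clique in FPT.

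For part 3, we use the standard grouping reduction (cf. Chen et al. 2006). Let $\varepsilon\le\min\{\gamma,1/181\}$ and $k=\lfloor1/(181\varepsilon)\rfloor$, so that $1/362\le k\varepsilon\le1/181$. Split a 3-Coloring instance with $\nu$ vertices into $k$ groups of at most $\lceil\nu/k\rceil$ vertices. Let $V_i$ be the set of proper colorings of group $i$, and reject if it is empty. Join compatible colorings of different groups. Multicolored cliques then correspond to proper 3-colorings.

Take $n=32k\cdot3^{\lceil\nu/k\rceil}$. Since $k$ is fixed, the assumed algorithm decides 3-Coloring in time
$$O(n^{c\gamma/\varepsilon})=O(3^{c\gamma\nu/(k\varepsilon)})\le O(3^{362c\gamma\nu}).$$
This contradicts ETH for $\gamma=\eta/(362c\log_2 3)$. Finally, a polynomial-time algorithm with ratio $o(dn)$ would meet both bounds of part 3 for every sufficiently small $\varepsilon$. ∎

### 6.2 Proof of Theorem 2

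Let $B=d(n-1)$, and note that $B\ge\max\{d,31\}$. We express the clique problem as a system of constraints in stages, and then implement this system with agents.

**The constraint system.** For $1\le i\le k$ and $1\le v\le m$, there are *bits* $p_i,q_i,x_v$ with values in $\{0,1\}$ and *dials* $s_i,y_v$ with values in $\{0,1,2\}$. There are also $n-(3m+5k+2)\ge0$ spare dials, which appear in no constraint.

The stages are $0,\dots,2m$. A *rule* of a stage forbids one combination $(y=\alpha,\ x=\beta)$ for a dial $y$ and a bit $x$. We impose the following conditions, each of which can be written as a set of rules.

- **(R1)** In every stage, $s_i\ge1$ iff $p_i=1$; $s_i=2$ iff $q_i=1$; and $y_v=x_v$.
- **(R2)** In every stage, $(y_u=1,\ x_v=1)$ is forbidden for distinct non-adjacent $u,v$.
- **(R3)** For each $i$, the combination $(s_i=1,\ x_v=0)$ is forbidden in stage $2v-1$ whenever $v\in V_i$. In all other stages, $s_i=1$ is forbidden.

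For $v\in V_i$, the bits $p_i$ and $x_v$ are *open* at stage $2v-1$, and $q_i$ is open at stage $2v$. Bits are open at no other stages.

A *run* assigns values to all variables in each stage so that:

- the rules of each stage hold;
- all bits are 0 in stage 0;
- a bit changes between stages $\sigma-1$ and $\sigma$ only if it is open at $\sigma$.

A run is *accepting* if every $q_i$ equals 1 in stage $2m$. Assigning 0 throughout gives a run that is not accepting.

**Lemma 2.** *An accepting run exists iff $H$ has a multicolored clique. In that case there is an accepting run in which all values start at 0 and never decrease, and in which the final dial values and the final bit values each sum to $3k$.*

*Proof.* Given a clique with vertices $v_i\in V_i$, raise $p_i,x_{v_i},s_i,y_{v_i}$ to 1 in stage $2v_i-1$. Raise $q_i$ to 1 and $s_i$ to 2 in stage $2v_i$. Leave all other values at 0. This run has the stated properties.

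Conversely, take an accepting run. By (R1), $s_i=p_i+q_i$ in every stage. The bits $p_i$ and $q_i$ are never open together, so $s_i$ changes by at most one per stage. It starts at 0 and ends at 2, so it equals 1 in some stage. By (R3), this stage is $2v_i-1$ for some $v_i\in V_i$, and $x_{v_i}=1$ there. The bit $x_{v_i}$ is never open again, so $x_{v_i}=y_{v_i}=1$ in the last stage. By (R2), the vertices $v_1,\dots,v_k$ form a clique. ∎

**Agents and time.** There is a *probe* agent for every dial, and there are two more probes: the clock $r$ and the agent $z$ that will be unexpectedly delayed. Every bit $x$ has two agents $a_x,b_x$. This gives exactly $n$ agents.

Divide time, starting at 0, into half-open intervals of length $18B$, called *slots*. The midpoint of each slot is a multiple of 3. Each stage in turn receives one *idle slot* followed by $B$ *rounds*. A round consists of one slot for each test of the stage, as listed below. One more idle slot follows the last stage and ends at time $T$.

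Call a vertex *private* if only one agent uses it. Each probe has a private home. It stays there from time 0 to time $T$, except for visits lasting one step that are prescribed by the tests.

Each bit $x$ has its own *track* $e_{-1},f_{-1},e_0,f_0,e_1,f_1,\dots$. At nominal times in $[0,T)$, its agents follow this timetable:

| | at $e_j$ | at $f_j$ |
|---|---|---|
| $a_x$ | $3j$ | $3j+1,\ 3j+2$ |
| $b_x$ | $3j+2,\ 3j+3$ | $3j+4$ |

There is one exception. If $x$ is open at stage $\sigma$, and $3j$ is the midpoint of that stage's idle slot, then $a_x$ uses a private *siding* in place of $e_j$. At time $T$, both agents enter private goals.

**Tests.** A test placed in a slot with midpoint $3j$ has one of two forms.

- In the test $[y,c]$, the probe $y\ne r$ visits a new vertex at nominal time $3j$, and $r$ visits it at nominal time $3j+c$.
- In the test $[y,x,c]$, the probe $y$ visits the vertex $e_j$ of the track of $x$ at nominal time $3j+c$.

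We call the visited vertex the *test vertex*. Stage $\sigma$ has the following tests, where $c$ ranges over integers.

- **(T1)** $[y,c]$ for each dial $y$ and $c\in[-B,B]\setminus\{0,10,20\}$, and $[z,c]$ for $c\in[-B,B]\setminus\{0,-d\}$.
- **(T2)** $[r,x,c]$ for each bit $x$ and $c\in[-B,B+3]\setminus\{0,2,3,5\}$.
- **(T3)** $[y,x,5\beta-10\alpha]$ for each rule $(y=\alpha,\ x=\beta)$ of the stage.
- **(T4)** If $\sigma=2m$, the tests $[z,q_i,0]$ for all $i$.

This defines $P$. The graph consists of the vertices and edges used, together with all self-loops. We obtain $P_0$ by deleting the first $d$ entries of the path of $z$, which is at home throughout the first slot. Thus $P_0$ can be viewed as $P$ with offset $-d$ for $z$ and offset 0 for all other agents. The construction is polynomial in $n$ and $d$.

Write $\rho(a)=\delta_a-\delta_r$. The offsets *encode* an assignment if:

- $\rho(y)=10\alpha$ for each dial $y$ with value $\alpha$;
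- $\rho(a_x)=5\beta$ and $\rho(b_x)=0$ for each bit $x$ with value $\beta$;
- $\rho(z)\in\{0,-d\}$.

**Lemma 3.** *Suppose all offsets are constant during a round of stage $\sigma$, with $|\delta_a|\le B$ and $|\rho(a)|\le B$ for every agent $a$. There is no collision at the test vertices of this round iff both of the following hold:*

1. *The offsets encode an assignment that obeys the rules of stage $\sigma$.*
2. *If $\sigma=2m$ and $\rho(z)=0$, then every $q_i$ equals 1 in this assignment.*

*Proof.* The nominal time $\tau$ of any visit to a test vertex is within $B+3$ of the midpoint of its slot. Hence $\tau+\delta_a$ lies in the interior of that slot, and the visit occurs at exactly this time. The test $[y,c]$ therefore causes a collision iff $\rho(y)=c$. In the test $[y,x,c]$, the probe collides iff
$$c+\rho(y)\in\{\rho(a_x),\ \rho(b_x)+2,\ \rho(b_x)+3\}.\tag{1}$$

Thus (T1) is collision-free iff $\rho(y)\in\{0,10,20\}$ for all dials and $\rho(z)\in\{0,-d\}$.

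The three numbers on the right of (1) lie in $[-B,B+3]$. They are distinct iff $a_x$ and $b_x$ do not collide at the test vertex. So (T2) is collision-free iff, for each bit, they are distinct members of $\{0,2,3,5\}$. The only consecutive pair in this set is $2,3$. The condition is therefore $\rho(b_x)=0$ and $\rho(a_x)\in\{0,5\}$.

Hence (T1) and (T2) are collision-free iff the offsets encode an assignment. Suppose they do, with $y=\alpha'$ and $x=\beta'$. For a test in (T3), condition (1) reads $5\beta+10(\alpha'-\alpha)\in\{5\beta',2,3\}$. This holds iff $(\alpha',\beta')=(\alpha,\beta)$. For a test in (T4), it reads $\rho(z)\in\{5q_i,2,3\}$. This holds iff $\rho(z)=0$ and $q_i=0$. ∎

**The original plan and the cheap repair.** Edge collisions never occur, because every move either has a private endpoint or goes forward along a track. Outside the test vertices, only the two agents of a bit can meet. If $b_x$ has offset 0, and $a_x$ has offset 0 or 5 whenever it is on the track, then the timetable shows that they do not meet.

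In $P_0$, the offsets encode the all-zero assignment with $\rho(z)=-d$. By Lemma 3 and the preceding paragraph, $P_0$ is non-colliding.

Suppose $H$ has a multicolored clique, and take the nondecreasing run of Lemma 2. We implement each increase at the nominal midpoint of the idle slot of its stage. A dial waits 10 steps at home per unit of increase. When a bit $x$ increases, $a_x$ waits 5 steps on its siding, which exists because $x$ is open. In every round, the offsets are now constant and encode the run's assignment, with $\rho(z)=0$. The plan is again non-colliding, and its cost is $10\cdot3k+5\cdot3k=45k$.

**Any repair cheaper than halting yields a clique.** Consider a repair of cost less than $B$. All offsets lie in $[0,B]$. Each stage has $B$ rounds, so we can choose in each stage a round during which no offset changes. By Lemma 3, the offsets in that round encode an assignment that obeys the rules.

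Suppose $\rho(z)=-d$ in a chosen round. Then $\delta_r\ge d$. Every agent other than $z$ has $\rho\ge0$, and hence offset at least $d$. The cost is then at least $d(n-1)=B$, a contradiction. So $\rho(z)=0$, and every $q_i$ equals 1 in the last stage.

It remains to check how the bits change. In a chosen round, $x=0$ iff $a_x$ passes that round's test vertices on the track of $x$ before $b_x$ does. Each of the two agents visits a track vertex during at most one time interval. If both use a track edge, then the agent that is first at its tail is also first at its head: it reaches the head no later than the other reaches the tail. Their order is therefore constant along every stretch of track without a siding.

The agent $a_x$ starts at $e_0$ and so is first there. No bit is open at stage 0, so all bits are 0 in that stage. The stretch between the chosen rounds of stages $\sigma-1$ and $\sigma$ has a siding only if $x$ is open at $\sigma$. The assignments thus form an accepting run, and Lemma 2 gives a multicolored clique.

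If there is no such clique, it follows that $\mathrm{OPT}\ge B$. Lemma 1 gives equality. ∎

### 6.3 Proof of Theorem 3

Let $M=\lfloor(n-3m-2k-1)/3\rfloor$. Then $M\ge(n-8m)/3\ge n/4\ge8$. Let $K=M+2$.

**Routes.** Suppose an even integer $c_{ij}$ with $|c_{ij}|\le2M$ is given for each pair of integers $i,j$. Let *cell* $(i,j)$ be the axis-parallel square of side $2K$ centered at $2K\cdot(j-i,\ i+j)$. Distinct cells meet only at corners. In coordinates relative to the center, with $\xi=c_{ij}/2$, we draw two paths made of axis-parallel segments:
$$\begin{aligned}
\text{row piece:}&\quad(-K,-K)\to(\xi-1,-K)\to(\xi-1,0)\to(K,0)\to(K,K),\\
\text{column piece:}&\quad(K,-K)\to(\xi,-K)\to(\xi,K)\to(-K,K).
\end{aligned}$$
Both have length $4K$. Their only common vertex is the *crossing* $(\xi,0)$.

For fixed $i$, the row pieces join, in order of increasing $j$, into a route called *row $i$*. It moves only north and east. For fixed $j$, the column pieces join, in order of increasing $i$, into *column $j$*. It moves only north and west. Distinct rows are disjoint, and so are distinct columns. A row and a column meet only at their crossing.

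Number the vertices of each route consecutively, so that it enters cell $(i,j)$ at index $4K(i+j)$. The row reaches the crossing after $2K+\xi$ further steps, and the column after $2K-\xi$. We say that an agent at index $\tau$ at time $t$ has *lag* $t-\tau$. Moving preserves the lag, and each delay increases it by one. Consequently:

> $(\ast)$ A row agent visiting crossing $(i,j)$ with lag $\alpha$ and a column agent visiting it with lag $\beta$ are there simultaneously iff $\beta-\alpha=c_{ij}$.

The *bay* of the cell is $(\xi,-1)$, the vertex just before the crossing on the column. A row agent may use the bay in place of $(\xi-1,0)$, with the same index, and it still moves only north and east. Statement $(\ast)$ also holds at the bay. The *exit* $(\xi+1,1)$ lies on no route and is one step north of the row.

**Agents.** We use the following rows and columns, each family numbered from 1 in the order shown:
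$$\text{rows: }G_1,\dots,G_k,\ X_1,\dots,X_m,\ A,\ A';\qquad\text{columns: }Y_1,W_1,\dots,Y_m,W_m,\ Z,\ A''.$$
In $P_0$, an agent with lag $\lambda$ starts at index $-\lambda$ and moves without waiting.

| Route | Agents | Lags in $P_0$ |
|---|---|---|
| $G_i$ | selector $s_i$ and guard $g_i$ | $0$ and $1$ |
| $X_v$ | proxy $x_v$ | $1$ |
| $Y_v$ | vertex agent $y_v$ | $0$ |
| $W_v$ | $w_v$ | $0$ |
| $Z$ | $z$ | $-1$ |
| $A$, $A''$ | a train of $M$ agents on each | $0,\dots,M-1$ |
| $A'$ | a train of $M$ agents | $1,\dots,M$ |

The selector $s_i$ uses the bays of the cells $(G_i,Y_v)$ with $v\in V_i$, and its goal is the exit of cell $(G_i,Z)$. All other agents stop at a common time of order $Km$, chosen so that they have all left their last cell shared with another used route. At most two agents remain to make up $n$. They stay on unused vertices.

We set the crossings as follows. Every unlisted entry is $2M$.

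| Crossing | $c$ |
|---|---|
| $(G_i,Y_v)$ for $v\in V_i$ | $-2$ |
| $(G_i,Z)$ | $0$ |
| $(X_v,Y_v)$ | $0$ |
| $(X_v,W_v)$ | $-2$ |
| $(X_v,Y_u)$ for $u>v$ not adjacent to $v$ | $-2$ |
| $(G_i,A'')$ | $-2$ |
| $(X_v,A'')$ | $-4$ |
| $(A,Y_v)$ | $2$ |
| $(A',W_v)$ and $(A',Z)$ | $0$ |

The graph is a full rectangular grid, of side $O(Km)$, that contains all the paths. Every path of $P_0$ is monotone in both coordinates and is therefore shortest. We obtain $P$ by delaying $z$ once at its source, after which its lag is 0.

**The original plan is non-colliding.** No edge is used in both directions, so there are no edge collisions, with or without delays. Agents on a common route have distinct lags. Stopping creates no collision: the members of a train stop together, each selector stops at a private vertex, and every other agent is alone on the end of its route.

At an unlisted crossing we have $\beta-\alpha<2M$. For the first five lines of the table, the possible values of $\beta-\alpha$ are, respectively,
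$$\{0,-1\},\quad\{-1,-2\},\quad\{-1\},\quad\{-1\},\quad\{-1\}.$$
For the last four lines, the difference is at least $-1$, at least $-1$, at most $0$, and at most $-1$, respectively. It never equals $c$, so $P_0$ is non-colliding by $(\ast)$.

**A clique yields a repair of cost $6k$.** For each clique vertex $v\in V_i$, insert six delays:

- Delay $y_v$ once at its source, giving it lag 1.
- Delay $x_v$ twice at its source, giving it lag 3.
- Delay $s_i$ twice in the bay of $(G_i,Y_v)$, and once at the vertex just after that crossing.

The selector has lag 1 only in the bay, so it never meets its guard. Stopping and the unlisted crossings are safe as before. We check the listed crossings and the bays.

At $(G_i,Y_v)$ with $v$ in the clique, we have $\alpha\in\{0,1,2\}$ and $\beta=1$. For the other $v\in V_i$, we have $\alpha\in\{0,1,3\}$ and $\beta=0$. In neither case is $\beta-\alpha=-2$.

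At $(G_i,Z)$ and $(X_v,W_v)$ the difference is $-1$ or $-3$. At $(X_v,Y_v)$ it is $-1$ or $-2$. At a listed crossing $(X_v,Y_u)$ with $u>v$, the difference $-2$ requires $\alpha=3$ and $\beta=1$. This would put two non-adjacent vertices in the clique.

For the last four lines, the difference is at least $-1$, at least $-3$, at most $1$, and at most $-1$, respectively. Hence there is no collision.

**A repair of cost less than $M$ yields a clique.** We first show that the trains bound the lags.

**Lemma 4.** *Suppose the first member of a train reaches a crossing at nominal time $t_0$, and an agent $a$ on the other route visits it at an earlier nominal time. In any repair of cost less than $M$, agent $a$ occupies this crossing only before time $t_0$.*

*Proof.* Suppose $a$ is there at time $t_0+j$, with $j\ge0$. Then $a$ has at least $j+1$ inserted delays, so $j<M$. Number the members of the train from 0. Member $j$ cannot reach the crossing before its nominal time $t_0+j$, and it cannot be there at that time. It is therefore late. The members follow one simple path and cannot overtake one another, so members $j+1,\dots,M-1$ are late as well. The cost is at least $(j+1)+(M-j)>M$, a contradiction. ∎

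Fix a repair of cost less than $M$, and apply Lemma 4 to the last four lines of the table. Lags never decrease, and each route meets the trains after all the other used routes. Thus, from time 1 through these earlier crossings,
$$\operatorname{lag}(g_i)=1,\qquad\operatorname{lag}(w_v)=\operatorname{lag}(z)=0,\qquad\operatorname{lag}(y_v)\le1,\qquad\operatorname{lag}(x_v)\le3.\tag{2}$$

By $(\ast)$, the selector $s_i$ cannot reach crossing $(G_i,Z)$ with lag 0. So it has lag 1 at some time no later than its arrival there. At that time it has the same index as $g_i$. It must therefore be in a bay, say that of $(G_i,Y_v)$ with $v\in V_i$. Call this vertex $v$ *selected*.

In the next step the guard enters the crossing, so the selector must remain in the bay, now with lag 2. By $(\ast)$, agent $y_v$ cannot visit this bay with lag 0. By (2), it has lag 1 there and at all its crossings with $X_1,\dots,X_m$.

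It follows that $x_v$ cannot have lag 1 at $(X_v,Y_v)$, so its lag there is at least 2. At its next crossing, $(X_v,W_v)$, it cannot have lag 2. By (2), it has lag 3 there and at all crossings $(X_v,Y_u)$ with $u>v$.

If two selected vertices $v<u$ were non-adjacent, then $x_v$ and $y_u$ would visit their crossing with lags 3 and 1, and would collide by $(\ast)$. The selected vertices therefore form a multicolored clique. If there is no such clique, then $\mathrm{OPT}\ge M\ge n/4$. ∎
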